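# Exact MDL Thresholds for Wavelet Subbands in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rissanen showed that his MDL denoising criterion for $n$ orthonormal coefficients can be minimized by at most $n$ evaluations. In the refined criterion of Roos, Myllymäki and Rissanen, the largest coefficients of each of $B$ subbands are retained and all the others form a common noise class. That criterion has been minimized only locally. We show that, for any data with nonzero coefficients, its exact global minimum can be found in $n(\ln n)^{O(\ln 2B)}$ operations on real numbers. The cost is $n^{1+o(1)}$ whenever $B=n^{o(1)}$, which covers dyadic wavelet transforms. For arbitrary $B$, arbitrary codes for the subband counts, and minimization over all $2^n$ index sets, $O(n^2\ln n)$ operations suffice. The local iteration can miss the minimum by an unbounded amount per sample.

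keywords: wavelet transforms, subbands, threshold, normalized maximum likelihood, global optimization

## 1 Introduction

In denoising by an orthonormal transform one keeps some of the $n$ coefficients of the data and regards the others as noise. The *Minimum Description Length* (*MDL*) principle selects the index set that gives the shortest code. There are $2^n$ index sets, so the principle is useful only if the minimum can be located. Rissanen [8] derived a *Normalized Maximum Likelihood* (*NML*) criterion for the problem. His Theorem 2 shows that the minimizing set consists of the $k$ largest or the $k$ smallest coefficients in absolute value, so that $n$ evaluations suffice. For denoising he recommended keeping the largest.

Roos, Myllymäki and Tirri [10] found that this criterion overfits when the noise is strong. Roos, Myllymäki and Rissanen [9] then refined it by encoding the index set and by giving each of $B$ subbands its own signal variance. In subband $b$, of size $n_b$, they retain the $k_b$ largest coefficients. The discarded coefficients of all subbands form one noise class, so the numbers $k_b$ interact, and Rissanen's search no longer applies. Exhaustive search takes $\prod_b(n_b+1)$ evaluations, which is $n^{\Theta(\ln n)}$ for a full dyadic transform. The authors of [9] describe the joint minimization as computationally demanding and instead optimize one subband at a time. A greedy search is also used for the histogram models of [4]. We know of no later exact method for the subband criterion.

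A polynomial bound can be obtained from a known idea: fix the few parameters that couple the parts of a problem, and enumerate the regions of parameter space on which the solution is constant. Onn and Rothblum [5] develop this for convex combinatorial optimization, and Del Pia, Dey and Weismantel [2] for subset selection. Papaspiliopoulos and Rossell [6] use the noise variance as such a parameter in Bayesian variable selection. Our criterion has two coupling parameters, and the idea gives Theorem 1. That theorem extends Rissanen's to any number of subbands and any codes for the counts, at a cost of $O(n^2\ln n)$ operations.

The main result, Theorem 2, removes the quadratic cost for the problem posed in [9]. The exact minimizer is found in $n(\ln n)^{O(1)}$ operations for fixed $B$, and in $n(\ln n)^{O(\ln\ln n)}$ operations for the $O(\ln n)$ subbands of a dyadic transform. The bound holds for all data with nonzero coefficients. The algorithm is a subdivision of the parameter plane, and the work lies in showing that few of the pieces survive. Many can survive only where a threshold nearly equals the noise variance. We prove that the code length of the index set confines such thresholds to a small number of short intervals.

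Throughout, arithmetic, comparisons, $\exp$ and $\ln$ on real numbers have unit cost, and the coefficients are given. The almost linear bound uses the particular code of [9] and its rule of retaining the largest coefficients. Without these we prove only the quadratic bound. We have not optimized the constants, and we make no claim about statistical risk.

## 2 The *NML* Criterion for Subbands

### 2.1 The Criterion

Let $W$ be an orthonormal $n\times n$ matrix, $n\ge3$, and let $\mathbf c=W'\mathbf x$ be the coefficients of the data. We assume that all $c_i\neq0$, since otherwise the criterion can be $-\infty$. The indices are divided into subbands of sizes $n_1,\dots,n_B$.

For a set $\gamma$ of retained indices, let $k_b$ be the number retained in subband $b$, and let $S_b$ be the sum of their squared coefficients. Let $m$ and $T$ be the number and the sum of squares of all the discarded coefficients. The criterion is

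$$L(\gamma)=m\ln\frac Tm+\ln m+\sum_{b=1}^B g_b,\qquad g_b=k_b\ln\frac{S_b}{k_b}+\ell_b(k_b). \tag{1}$$

The logarithmic terms of an empty class are omitted. The functions $\ell_b$ are given, and may take the value $+\infty$, though not everywhere.

Criterion (36) of [8] is the case $B=1$, with $\ell_1(k)=-\ln k$ for $0<k<n$ and $+\infty$ otherwise. The choice

$$\ell_b(k)=\ln k+2\ln\binom{n_b}{k}\quad(k\ge1),\qquad \ell_b(0)=0 \tag{2}$$

makes $L$ twice the code length (9) of [9]. Subbands that are always retained in full add a constant and can be left out.

### 2.2 Decoupling the Subbands

Write $\rho(y)=e^y-1-y\ge0$. A *choice* in subband $b$ is a set of coefficients to be discarded. If it has $j$ elements with sum of squares $T_b$, define

$$f(\theta,w)=g_b+T_be^{-\theta}+j(\theta-1+w). \tag{3}$$

Fix a family of admissible choices in each subband, and minimize $L$ over all their combinations. Let $F_b$ be the minimum of (3) over the family of subband $b$, and let $F=\sum_bF_b$. A choice attaining $F_b(\theta,w)$ is *best* at $(\theta,w)$. An index set made of one best choice from each subband is a *response* at that point.

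**Lemma 1** *Suppose that a minimizer $\gamma^*$ has $m^*\ge3$. Put $z^*=(\theta^*,w^*)=(\ln(T^*/m^*),\,1/m^*)$, and let $F^*$ be the sum of the functions (3) of its choices. Then for $0<w\le1/e$,*

$$0\le F^*(\theta,w)-F(\theta,w)\le m^*\rho(\theta^*-\theta)+\rho(\ln(m^*w)). \tag{4}$$

*Moreover, $\gamma^*$ is a response at $z^*$, and every response at $z^*$ is a minimizer.*

Proof: For any $\gamma$ with $m\ge1$, expansion gives

$$\sum_bf-1-\ln w=L(\gamma)+m\rho\big(\ln(T/m)-\theta\big)+\rho(\ln(mw)). \tag{5}$$

For $m=0$ the left side equals $L(\gamma)-1-\ln w$. In both cases it is at least $L(\gamma)$ when $w\le1/e$. Hence every response $\gamma$ satisfies
$$F-1-\ln w\ge L(\gamma)\ge L(\gamma^*).$$
Subtracting this from (5) for $\gamma^*$ gives (4). At $z^*$ the right side of (4) vanishes, so equality holds throughout. ∎

The functions (3) are affine in the coordinates $(e^{-\theta},\,\theta-1+w)$. Convexity and concavity in the plane will always refer to these coordinates. Each $F_b$ is concave, and its regions of linearity are convex cells that form the *diagram* of the subband.

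For $N$ choices the diagram has $O(N)$ edges. It can be constructed in $O(N\ln N)$ operations [7]. With preprocessing of the same order, a best choice at any point is found in $O(\ln N)$ operations [3].

### 2.3 Arbitrary Index Sets

Put $P=\sum_{b<b'}n_bn_{b'}$. This is zero for $B=1$ and is always less than $n^2/2$.

**Theorem 1** *Let $B$ and the functions $\ell_b$ be arbitrary. Every minimizer of (1) over all $2^n$ index sets retains, in each subband, either the $k_b$ largest or the $k_b$ smallest coefficients in absolute value. It retains the largest whenever $S_b/k_b\ge T/m$. A minimizer can be found with $O(n+P)$ evaluations of the criterion and $O((n+P)\ln n)$ operations in all.*

Proof: The first part is the concavity argument of [8]. Fix $0<k_b<n_b$ and the choices in the other subbands. Up to a constant,
$$L=k_b\ln S_b+m\ln(\text{const}-S_b).$$
This is strictly concave in $S_b$, so a minimizer has the largest or the smallest possible $S_b$. If $S_b/k_b\ge T/m$, the derivative is nonpositive, and any larger $S_b$ would reduce $L$.

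We therefore admit only these choices, at most $2n_b$ in subband $b$. The $O(B^2)$ combinations with $m\le2$ are evaluated directly.

The overlay of the $B$ diagrams has $O(n+P)$ cells and edges, and a plane sweep constructs it in $O((n+P)\ln n)$ operations [1, Chapter 2]. Traverse its cells, updating $m$, $T$ and $\sum g_b$ whenever an edge of a diagram is crossed. An edge from subband $b$ is cut into $O(1+n-n_b)$ pieces, so there are $O(n+P)$ updates.

If a minimizer has $m^*\ge3$, its point $z^*$ lies in the closure of some cell. The index set of that cell is a response at $z^*$, and by Lemma 1 it is a minimizer. ∎

## 3 Thresholding in Almost Linear Time

From now on $\ell_b$ is given by (2). As in [9], the admissible choices discard the $j$ smallest coefficients of a subband, $0\le j\le n_b$.

**Theorem 2** *Let all the coefficients be nonzero, and let $\ell_b$ be given by (2). Among the index sets that retain the $k_b$ largest coefficients in absolute value in each subband, $0\le k_b\le n_b$, an exact minimizer of (1) can be found deterministically in*
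$$n(\ln n)^{O(\ln 2B)}$$
*operations. The same algorithm takes $n^{1+o(1)}$ operations whenever $B=n^{o(1)}$.*

The proof occupies the following four subsections. All implied constants are absolute, and $\tilde O$ hides a factor $(\ln n)^{O(1)}$.

### 3.1 Comparison of Choices

Consider one subband, of size $N$, with squared coefficients $u_1\le\dots\le u_N$. Write $g(j)$ and $f_j$ for the quantities belonging to choice $j$. Put
$$T(j)=\sum_{i\le j}u_i,\qquad S(j)=\sum_{i>j}u_i,\qquad a_i=g(i-1)-g(i).$$

For $j<j'$, let $\bar u(j,j')$ and $\bar a(j,j')$ be the means of $u_i$ and $a_i$ over $j<i\le j'$. Define the functions of $\theta$

$$s(j,j')=\bar ue^{-\theta}-1,\qquad \omega(j,j')=\bar a-s-\theta=\bar a-\ln\bar u-\rho(\ln\bar u-\theta). \tag{6}$$

Then
$$f_{j'}-f_j=(j'-j)(w-\omega),\qquad d\omega/d\theta=s.$$
In particular, for fixed $\theta$ the best choices are nondecreasing as $w$ decreases.

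A *tie* consists of two choices $j<j'$ and a point at which both are best. We call $j$ and $j'$ its *ends* and $s(j,j')$ its *slope*. Every point of an edge of the diagram gives a tie between the two adjacent cells.

The function $G(j)=(N-j)\ln(S(j)/(N-j))$, with $G(N)=0$, is concave in $j$. Indeed, $S(j)$ is concave, and $k\ln(S/k)$ is concave in $(k,S)$ and increasing in $S$. The sequence $\ln k-2\ln k!$, taken as $0$ at $k=0$, is also concave. Apart from a constant, the only remaining term of $g(j)$ is $-2\ln j!$. Hence $a_{i+1}-a_i\ge2/(i+1)$, and for $j<i<j''$,

$$\bar a(i,j'')-\bar a(j,i)\ge\frac{j''-j}{j''}. \tag{7}$$

If $i$ is best at $(\theta,w)$, then $\omega(i,j'')\le w\le\omega(j,i)$. At that point, therefore,

$$s(i,j'')-s(j,i)\ge\frac{j''-j}{j''}. \tag{8}$$

**Lemma 2** *Suppose that $j$ is best at $(\theta,w^+)$ and $j''>j$ is best at $(\theta,w^-)$. If some $i$ with $j<i<j''$ is best at $(\theta',w')$, where $\theta'\ge\theta$, then*
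$$\theta'-\theta\le\frac{(w^+-w^-)\,j''}{j''-j},\qquad w^-\le w'-\int_\theta^{\theta'}s(j,j'')\le w^+ .$$

Proof: At $\theta$ we have $\omega(j,i)\le w^+$ and $\omega(i,j'')\ge w^-$. At $\theta'$ we have $\omega(i,j'')\le w'\le\omega(j,i)$. The second claim follows by integrating $s(j,i)\le s(j,j'')\le s(i,j'')$.

For the first claim, write the value of $\omega(j,i)-\omega(i,j'')$ at $t$ as $Ue^{-t}-\Gamma$, where $\Gamma$ is the left side of (7). Then
$$Ue^{-\theta}\le\Gamma+w^+-w^-,\qquad Ue^{-\theta'}\ge\Gamma.$$
Thus $\theta'-\theta\le\ln(1+(w^+-w^-)/\Gamma)$, and (7) completes the proof. ∎

### 3.2 The Search

The algorithm records candidates and returns the one with the least $L$. It first records the $O(B^2)$ admissible sets with $m\le2$ and constructs the diagrams. Then, for each $M=3,6,12,\dots$ up to $n$, it searches the strip
$$1/(2M)\le w\le1/M.$$

A *box of size $D$* is a closed rectangle in the $(\theta,w)$ plane of width $\delta=DM^{-3/2}$ and height $DM^{-2}$. A *column* is the part of the strip above the $\theta$-interval of a box. The initial size is $D_0=M/128$, so an initial column consists of 64 boxes.

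By (6), an edge lies on a curve $w=\alpha-\rho(y)$, with $y=\ln\bar u-\theta$. On either side of zero, convexity gives $\rho(y)-\rho(y')\ge\rho(y-y')$ for $|y|\ge|y'|$. Consequently:

$(*)$ *The points of an edge with $0<w\le2/M$ have $\theta$ in at most two intervals of length $O(M^{-1/2})$.*

There are no such points unless $\alpha>0$. In that case the intervals adjoin the roots of $\rho(y)=\alpha$, which lie in $[-\alpha-1,-\alpha]$ and $[\ln(1+\alpha),1+\ln(1+\alpha)]$. So $O(\ln n)$ bisection steps give enclosing intervals of length $O(M^{-1/2})$.

Cover these intervals, for all the edges, by $O(n)$ nonoverlapping initial columns. Each remaining part of the strip meets no edge, so its response is constant. Record that response.

For a box with center $(\theta_0,w_0)$, introduce the affine coordinates

$$p=\frac{e^{\theta_0-\theta}-1}{\delta},\qquad q=\frac{M^2}{D}\big(w-w_0+\rho(\theta_0-\theta)\big).$$

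In these coordinates,

$$f_j=f_j(\theta_0,w_0)+\frac D{M^2}\Big[\sqrt M\big(T(j)e^{-\theta_0}-j\big)p+jq\Big]. \tag{9}$$

Let $R_1$ and $R_2$ be the squares $|p|,|q|\le1$ and $|p|,|q|\le2$. We have $D\le M/128$, and $\rho(y)\le y^2$ for $|y|\le1$. It follows that the box lies in $R_1$, and that on $R_2$
$$|\theta-\theta_0|\le3\delta,\qquad |w-w_0|\le3D/M^2,\qquad 0<w\le\min(1/e,\,2/M).$$

To process a box, compute a response $(j_b^0)$ at its center and put $m^0=\sum_bj_b^0$. Discard the box unless

$$\kappa:=4F(\theta_0,w_0)-\sum_{\text{corners of }R_2}F\le\frac{400D^2}{M^2}\qquad\text{and}\qquad|m^0-1/w_0|\le402D. \tag{10}$$

If (10) holds, compute responses at the four corners of $R_1$. If they coincide, record this response. Otherwise call the box *live*, split it into four boxes of size $D/2$, and process these. The work for one box is $O(B\ln n)$.

**Lemma 3** *(a) Suppose that the first inequality in (10) holds, and that each $j_b$ is best in its subband at some point of $R_1$. Then $\sum_b|j_b-j_b^0|\le400D$, and in each subband*
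$$\big|(T(j_b)-T(j_b^0))e^{-\theta_0}-(j_b-j_b^0)\big|\le400D/\sqrt M.$$
*(b) A box containing the point $z^*$ of a minimizer with $M\le m^*\le2M$ satisfies (10).*

Proof: (a) The function $f_{j_b^0}-F_b$ is convex and nonnegative. Let $\kappa_b$ be the sum of its values at the corners of $R_2$. Then $\sum_b\kappa_b=\kappa$, and the function is at most $\kappa_b$ on $R_2$.

The affine function $f_{j_b^0}-f_{j_b}$ is therefore at most $\kappa_b$ on $R_2$. It is nonnegative at a point of $R_1$, so its slopes in $p$ and $q$ are at most $\kappa_b$ in absolute value. Now apply (9).

(b) On $R_2$ we have $|\theta-\theta^*|\le4\delta$ and $|m^*w-1|\le8D/M\le1/16$. By (4),
$$0\le F^*-F\le(32+64)D^2/M^2.$$
As $F^*$ is affine, $\kappa\le384D^2/M^2$. Since $\gamma^*$ is a response at $z^*$, part (a) gives $|m^0-m^*|\le400D$. Finally, $|m^*-1/w_0|\le2D$. ∎

Suppose that a box satisfies (10), and that $j<j'$ are best in one subband at points of $R_1$. Lemma 3 gives

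$$j'=O(M),\qquad j'-j\le800D,\qquad (j'-j)\,|s(j,j')|=O(D/\sqrt M). \tag{11}$$

The last bound holds throughout $R_1$, since moving from $\theta_0$ multiplies $1+s$ by $1+O(\delta)$.

In particular, a live box has $D\ge1/800$, so the search terminates after $O(\ln n)$ halvings.

The search is also correct. If some minimizer has $m^*\le2$, it is recorded at the start. Otherwise consider the point $z^*$ of a minimizer, in the appropriate strip. If it lies outside the initial columns, its response is recorded. If it lies inside, no box containing it is discarded, and eventually such a box has the same response at the four corners of $R_1$. By concavity that index set is a response throughout $R_1$. By Lemma 1 it is a minimizer.

It remains to count the live boxes.

### 3.3 Flat Ties

Call a tie *$(J,\epsilon)$-flat* if
$$J\le j<2J,\qquad j'-j\le\epsilon J,\qquad |s(j,j')|\le\epsilon,\qquad 0<w\le2/M.$$
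The coefficients exchanged in such a tie have mean square close to the trial noise variance $e^\theta$. The next lemma shows that these ties are rare, whatever the data.

**Lemma 4** *There is an absolute constant $\epsilon_0>0$ with the following property. If $M^{-1/2}\le\epsilon\le\epsilon_0$, the $(J,\epsilon)$-flat ties of a subband can be divided into $\tilde O(1)$ groups. In each group the ends lie in an interval of length $O(\epsilon J)$, and $\theta$ lies in an interval of length $O(\epsilon)$.*

Proof: We may assume that a flat tie exists. Then $1/J\le\epsilon$, and every flat tie has $w\le2\epsilon^2$.

*Step 1: the location of a flat tie.* Put $\Delta=j'-j$, $k=N-j$ and $k'=N-j'$. By (2), with $\ln 0$ read as $0$,

$$\bar a(j,j')=\frac{G(j)-G(j')}{\Delta}+\frac2\Delta\sum_{j<i\le j'}\ln\frac{i}{N-i+1}+\frac{\ln k-\ln k'}{\Delta}. \tag{12}$$

The first term is at least $\ln\bar u$, by concavity of the logarithm, and the last is nonnegative. At a tie, $\bar a=\theta+s+w$ and $\ln\bar u=\theta+\ln(1+s)$. A flat tie therefore satisfies
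$$2\ln\frac{j+1}{N-j}\le s-\ln(1+s)+w=O(\epsilon^2).$$
For small $\epsilon_0$, its ends lie in the range $J\le i\le\min(3J,\,N-J/2)$. All indices below belong to this range.

Write $v_i=\ln(S(i)/(N-i))$. For any pair with $\Delta\le\epsilon J$ we have
$$e^{v_j}=e^{v_{j'}}\Big[1-\frac\Delta k\big(1-\bar ue^{-v_{j'}}\big)\Big],\qquad 0<\bar ue^{-v_{j'}}\le1.$$
Hence

$$v_{j'}-v_j=\frac\Delta k\big(1-\bar ue^{-v_{j'}}\big)+O(\Delta^2/k^2). \tag{13}$$

Also $G(j)-G(j')=\Delta v_{j'}-k(v_{j'}-v_j)$. Substitution in (12) gives

$$\bar a(j,j')=\ln\bar u-\Psi(j',\ln\bar u)+O(\epsilon),\qquad \Psi(i,t):=2\ln\frac{N-i}{i}-\rho(t-v_i). \tag{14}$$

Both $v_i$ and $\ln((N-i)/i)$ have increments $O(1/J)$. At a flat tie, $\bar a$ and $\ln\bar u$ both equal $\theta+O(\epsilon)$, and $\ln\bar u\le v_{j'}$. So

$$\Psi(i,\theta)=O(\epsilon)\quad\text{at both ends } i. \tag{15}$$

We claim that $y=v_{j'}-\theta$ exceeds 1. The inequality $f_{j'}\le f_N$, together with $\binom N{k'}\ge(N/k')^{k'}$, gives
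$$\rho(y)\ge2\ln(N/k')-w.$$
Equation (15) gives
$$\rho(-y)=2\ln(k'/j')+O(\epsilon).$$
The first expression exceeds $0.8$ if $k'\le2N/3$, and the second exceeds $0.8$ otherwise. But $\rho<0.72$ on $[-1,1]$, and $y\ge-O(\epsilon)$. Hence $y>1$.

For $y\ge1$, the derivative of $\rho(-y)$ is at least $1-1/e$. Comparing (15) for two flat ties with upper ends $i$ and $\tilde i$, we obtain

$$|\theta-\tilde\theta|=O(|i-\tilde i|/J+\epsilon). \tag{16}$$

It is thus enough to group the ends.

*Step 2: three flat ties cannot be well separated.* Consider a family of flat ties whose ends lie in an interval of length $dJ$, where $\epsilon\le d\le1$. Let $i_1$ be its least upper end and $i_3$ its greatest lower end.

A tie whose upper end is not strictly between $i_1$ and $i_3$ has both ends within $\epsilon J$ of one of them. Consider a remaining tie, with upper end $i_2$, so that $i_1<i_2<i_3$. For $h=1,2,3$, let $z_h=(\theta_h,w_h)$ be the point of a tie that supplies $i_h$. Then $i_h$ is best at $z_h$, and by (16) the $\theta_h$ differ by $O(d)$.

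For $i_1<i\le i_3$, the number $u_i$ lies between the means $\bar u$ of the first and third ties. Therefore $t_i:=\ln u_i=\theta_1+O(d)$. Put
$$r=1-e^{\theta_1-v_{i_1}}\in[1-1/e,\,1].$$
By (13), $v_i-v_{i-1}=r/(N-i_1)+O(d/J)$ on this interval. Taylor expansion now gives

$$\Psi(i,t)=r\,(t-\lambda(i))+O(d^2)\qquad(i_1\le i\le i_3,\ \ t=\theta_1+O(d)), \tag{17}$$

where $\lambda$ is affine with slope
$$\frac1r\Big(\frac2{i_1}+\frac2{N-i_1}\Big)+\frac r{N-i_1}=\Theta(1/J).$$

Write $\zeta=d^2+\epsilon$, which is $O(d)$. Equations (15) and (17) give $\theta_h=\lambda(i_h)+O(\zeta)$.

The exact increment of $f$ is

$$(f_i-f_{i-1})(z_h)=\rho(t_i-\theta_h)+w_h+t_i-a_i. \tag{18}$$

By (14), applied to the pair $(i-1,i)$, and by (17), this equals $r(t_i-\lambda(i))+O(\zeta)$. For $h=1,2$, the sum of the increments over $i_h<i\le i_{h+1}$ is nonnegative at $z_h$ and nonpositive at $z_{h+1}$. Consequently

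$$\operatorname*{mean}_{i_h<i\le i_{h+1}}t_i=\tfrac12(\theta_h+\theta_{h+1})+O(\zeta). \tag{19}$$

Next we use the cyclic inequality
$$(f_{i_2}-f_{i_1})(z_1)+(f_{i_3}-f_{i_2})(z_2)+(f_{i_1}-f_{i_3})(z_3)\ge0,$$
each term of which is nonnegative. When (18) is substituted, the terms $t_i-a_i$ cancel exactly, leaving

$$\sum_{h=1}^2\ \sum_{i_h<i\le i_{h+1}}\big[\rho(t_i-\theta_h)-\rho(t_i-\theta_3)+w_h-w_3\big]\ge0. \tag{20}$$

The bracket equals
$$(\theta_3-\theta_h)\big(t_i-\tfrac12(\theta_h+\theta_3)\big)+O(d^3+\epsilon^2).$$
Put $\alpha=\lambda(i_2)-\lambda(i_1)$ and $\beta=\lambda(i_3)-\lambda(i_2)$. Both are positive and $O(d)$. By (19), the mean of the bracket is $-\beta(\alpha+\beta)/2+O(d\zeta)$ for $h=1$, and $O(d\zeta)$ for $h=2$.

The numbers of terms in the two sums are proportional to $\alpha$ and $\beta$. So (20) yields
$$\alpha\beta=O(d\zeta).$$
Thus $i_2$ is within $O(J\sqrt{d\zeta})$ of $i_1$ or of $i_3$. The family therefore splits into two families in which $d$ is replaced by
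$$d'=C_1\max\big(d^{3/2},\sqrt{d\epsilon}\big),$$
where $C_1\ge1$ is an absolute constant.

*Step 3: iteration.* For small $\epsilon_0$ we can start with $O(1)$ families having $d=1/(4C_1^2)$. While $d\ge\sqrt\epsilon$, each round raises $C_1^2d$ to the power $3/2$. After that, each round replaces $d/(C_1^2\epsilon)$ by its square root. We reach $d\le2C_1^2\epsilon$ in $O(\ln\ln(1/\epsilon))$ rounds.

Each round at most doubles the number of families. The final number is therefore $(\ln(1/\epsilon))^{O(1)}=\tilde O(1)$. ∎

### 3.4 The Number of Live Boxes

If $M$ is bounded, the search has bounded depth and processes $O(n)$ boxes. We therefore assume that $M$ exceeds a sufficiently large absolute constant.

**Lemma 5** *The live boxes of any one size $D$ lie in $\tilde O(nB)$ columns.*

Proof: The responses at the corners of $R_1$ of a live box differ. So $R_1$ contains a point $(\theta,w)$ of an edge in some diagram, and the ends $j<j'$ of that edge satisfy (11). It suffices to cover all these values of $\theta$ by $\tilde O(nB)$ intervals of length $\delta$. By $(*)$, one edge never needs more than $O(M/D)$ intervals.

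The adjacency graph of a diagram is simple and planar. Hence, since $D\ge1/800$, only $O(D)$ edges have both ends in a given interval of length $O(D)$. We distinguish three cases.

(i) $|s|>\epsilon_0$. Then (11) gives $1/M=O(\delta)$. The part of an edge with $|s|>\epsilon_0$ and $0<w\le2/M$ projects onto at most two intervals of length $O(1/M)$. All the edges together need $O(n)$ intervals.

(ii) $|s|\le\epsilon_0$ and $j<1600D/\epsilon_0$. There are $O(D)$ such edges in a subband, and they need $O(M)$ intervals.

(iii) $|s|\le\epsilon_0$ and $j\ge1600D/\epsilon_0$. Let $J$ be the power of two with $J\le j<2J$. By (11), the tie is $(J,\epsilon)$-flat for
$$\epsilon=\min\big\{\epsilon_0,\ C_2(D/\sqrt M+D/J)\big\},$$
where the absolute constant $C_2$ is large enough that also $\epsilon\ge M^{-1/2}$. Consider one group from Lemma 4.

- If $J\ge\sqrt M$, its values of $\theta$ need $O(1+\epsilon/\delta)=O(M)$ intervals.
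- If $J<\sqrt M$, then $\epsilon J=O(D)$. The group involves $O(D)$ edges, which again need $O(M)$ intervals.

Summing over the groups, the $O(\ln n)$ values of $J$, and the subbands proves the lemma. ∎

Let $K$ be a power of two with $2\le K\le D^{1/7}$. Call a live box of size $D$ *$K$-crowded* if, in some subband, three choices $j<j'<j''$ with
$$j'-j\ge D/K,\qquad j''-j'\ge D/K$$
are best at points of one vertical segment in the box.

**Lemma 6** *(a) A live box of size $D$ that is not $K$-crowded has $O(B)$ live descendants of size $D/K$ in each column of that size.*

*(b) The number of $K$-crowded boxes of size $D$ is $\tilde O(BK^6M/D^2)$.*

Proof: (a) Put $D'=D/K$, and order these descendants from the top down. Their centers lie on one vertical segment, so each $j_b^0$ is nondecreasing. Since the box is not crowded, each value of $j_b^0$ differs by less than $D'$ from its first value or from its last.

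For each $b$, cut the sequence at the first place where $j_b^0$ exceeds its first value by at least $D'$. This produces at most $B+1$ runs. The variations of $m^0$ within the runs sum to at most $2BD'$.

Successive values of $1/w_0$ differ by at least $D'$, and (10) gives $1/w_0=m^0+O(D')$. A run in which $m^0$ varies by $V$ therefore has $O(1+V/D')$ members. Summing over the runs proves (a).

(b) Choose a witnessing triple and segment for each crowded box. By (11), the slopes $s(j,j')$, $s(j',j'')$ and $s(j,j'')$ are all $O(K/\sqrt M)$. By (8), the first two differ by at least a constant times $D/(KM)$. Hence
$$X:=K^2\sqrt M/D$$
is bounded below by a positive constant.

Move up the segment from the point where $j'$ is best toward the point where $j$ is best. At the last point where $j'$ is still best, it ties with some $i$ satisfying $j\le i<j'$. The slope of this tie lies between $s(j,j')$ and $s(j',j'')$. It is $O(K/\sqrt M)$, and so is at most $\epsilon_0$ in absolute value for large $M$.

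Either $i<1600D/\epsilon_0$, or the tie is $(J,\epsilon)$-flat for a power of two $J=O(M)$ and
$$\epsilon=\min\big\{\epsilon_0,\ C_3(K/\sqrt M+D/J)\big\},$$
with a suitable absolute constant $C_3$. By Lemma 4, the middle choices $j'$ of a subband lie in $\tilde O(1)$ intervals of length $O(D+K\sqrt M)$. Divide these into $\tilde O(KX)$ blocks of diameter less than $D/K$.

For a fixed subband and block, take the witness $(j,j',j'')$ with the least $\theta$. The middle choice of every other witness in the block lies strictly between $j$ and $j''$. Apply Lemma 2 with $w^+-w^-\le D/M^2$.

It shows that the points at which these middle choices are best have abscissas in an interval of length $O(K/M)$. They also lie within vertical distance $D/M^2$ of a single curve of slope $O(K/\sqrt M)$. This region meets $O(1+K\sqrt M/D)$ columns, and $O(K)$ boxes in each. So it meets $O(KX)$ boxes.

The total for a subband is $\tilde O(K^2X^2)=\tilde O(K^6M/D^2)$. ∎

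We can now finish the proof of Theorem 2. It suffices to count live boxes of sizes $D\ge2^7$. Only boundedly many smaller sizes occur, and each halving multiplies the count by at most four.

Starting from $D_0$, define $D_{l+1}=D_l/K_l$, where $K_l$ is the largest power of two not exceeding $\min(D_l^{1/7},\,D_l/D)$. Stop when $D_H=D$. Every step except possibly the last has $D_{l+1}\le D_l^{13/14}$, so $H=O(\ln\ln n)$.

A live box of size $D$ has a live ancestor of each size $D_l$, $l<H$. Call that ancestor crowded if it is $K_l$-crowded. Let $C$ be a sufficiently large absolute constant.

First consider the boxes with no crowded ancestor. By Lemma 6(a), a column contains at most $64(CB)^H$ of them. By Lemma 5, their total number is $\tilde O(nB)(CB)^H$.

Assign every other box to its last crowded ancestor, of size $D_l$ say. That ancestor spans at most $D_l$ columns of size $D$. In each of them, by Lemma 6(a), it is assigned at most $K_l(CB)^H$ boxes. By Lemma 6(b), the ancestors of size $D_l$ together account for
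$$\tilde O\big(BK_l^7M/D_l\big)(CB)^H=\tilde O(BM)(CB)^H$$
boxes, since $K_l^7\le D_l$.

Now sum over $l$, $D$ and $M$. Each processed box is either initial or one of the four children of a live box, and it costs $O(B\ln n)$ operations. The total cost is
$$\tilde O(nB^2)\,(CB)^{O(\ln\ln n)}=n(\ln n)^{O(\ln2B)}.$$

For the last assertion of the theorem, fix $0<\eta<1$. For sizes $D\ge\max(2^7,n^\eta)$ we have $H=O(1+\ln(1/\eta))$. Passing to the smaller sizes multiplies the count by $O(n^{2\eta})$. If $B=n^{o(1)}$, the cost is therefore $n^{1+2\eta+o(1)}$, and $\eta$ is arbitrary. ∎

## 4 Example

We show that the iteration in [9] does not in general come close to the minimum. It starts with all the coefficients retained and optimizes the subbands in turn.

Take $n=4h$ and two subbands. The first has $h$ squared coefficients equal to $1$ and $h$ equal to $Y$. The second has $h$ equal to $Y^{10}$ and $h$ equal to $Y^{12}$. Let $j_1$ and $j_2$ be the numbers discarded.

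The mean square of a class lies between its largest square and $1/n$ times that square. Uniformly in $Y>1$, therefore,
$$L=E(j_1,j_2)\ln Y+O(n\ln n),$$
where $E$ is the sum, over the classes, of the class size times its largest exponent. For fixed $n$ and large $Y$, the integer $E$ decides every comparison in which its values differ.

We have $E(j_1,0)=26h-j_1$ for $j_1\le h$, and $E(j_1,0)=26h$ for $j_1>h$. The first step thus moves to $(h,0)$, where $E=25h$.

Next, $E(h,j_2)=35h-2j_2$ for $1\le j_2\le h$, and $E(h,j_2)=37h$ for $j_2>h$. The iteration therefore stops at $(h,0)$.

But $E(0,h)=24h$. The code length $L/2$ of the set returned by the iteration exceeds the minimum by at least
$$\tfrac18\ln Y-O(\ln n)$$
nats per sample, and this is unbounded as $Y$ grows. The first step has fixed the noise variance at the scale of the first subband, and no change in a single subband improves on that choice. The search of Section 3 examines all relevant values of the noise variance and returns the global minimum.
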